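# Divergence of an explicit algorithm for linear Hammerstein equations in certain $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E=L_p(0,1)$, $1<p<\infty$, and $r=\max\{p,p/(p-1)\}$. We study the explicit algorithm of Sene, Ndiaye and Djitte for the inclusion $0\in u+KFu$, with step sizes $n^{-a}$ and regularization parameters $n^{-b}$, $n\ge N$, where $1/2<a<1$ and $0<b<1-a$. If $(r-2)b>2a$, we construct, for each large $N$, bounded *linear* monotone operators $F$ and $K$ and a starting point for which the iterates tend to infinity. If $(r-2)b<2a$, the iterates converge strongly for every solvable Lipschitz monotone equation. Hence the algorithm solves all linear monotone equations, for all these parameters, exactly when $4/3\le p\le4$.

**Keywords:** Hammerstein equation, linear monotone operator, duality mapping, iterative algorithm, counterexample.

**2020 MSC:** 47H05, 47H30, 47J25, 65J15.

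## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with dual $E^*$ and normalized duality mapping $J$. Given monotone maps $F:E\to2^{E^*}$ and $K:E^*\to E$, consider the Hammerstein inclusion
$$0\in u+KFu.\tag{1.1}$$
In the classical examples $E$ is a Lebesgue space, $F$ is a superposition operator and $K$ is linear (see Brézis and Browder [3]).

Since $KF$ need not be monotone, Chidume and Zegeye [7] worked with the pair of unknowns $u$ and $v\in Fu$. This device can be combined with the iterative regularization of Bruck [4]. In Hilbert spaces, Ofoedu and Onyi [12] proved strong convergence of such a scheme for Lipschitz monotone maps. Chidume and Bello [5] treated strongly monotone maps in $L_p$. Chidume and Idu [6] treated bounded maximal monotone maps, with step sizes tied to the modulus of convexity; see also [11].

Sene, Ndiaye and Djitte [14] proposed parameters that do not depend on the space. Their algorithm, with the first index written as $N$, is
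$$
\begin{aligned}
Ju_{n+1}&=Ju_n-\lambda_n(q_n-v_n)-\lambda_n\theta_n(Ju_n-Ju_N),\qquad q_n\in Fu_n,\\
J^{-1}v_{n+1}&=J^{-1}v_n-\lambda_n(Kv_n+u_n)-\lambda_n\theta_n(J^{-1}v_n-J^{-1}v_N).
\end{aligned}\tag{1.2}
$$
Throughout we use the parameters of [14, Remark 3.1], allowing a shift of the index:
$$\lambda_n=n^{-a},\quad\theta_n=n^{-b}\quad(n\ge N\ge2),\qquad \tfrac12<a<1,\quad 0<b<1-a.\tag{1.3}$$
For these parameters their results read as follows.

**Assertion 1.1** ([14, Corollaries 3.10 and 3.12]). *Let $E=L_p$, $1<p<\infty$. Let $F,K$ be everywhere defined, bounded and maximal monotone, with $R(F)=E^*$, and let (1.1) be solvable. There is $\gamma_0>0$ such that (1.2) converges strongly to a solution pair if $\lambda_n<\gamma_0\theta_n$ for all $n$.*

The proof takes both $J$ and $J^{-1}$ to be Lipschitz on bounded sets [14, Lemmas 2.6 and 2.7]. This fails for $p\ne2$. For instance, if $p<2$ and $f_1,f_2$ are disjoint nonzero indicators, then $\|J(f_1+tf_2)-Jf_1\|$ has order $t^{p-1}$ as $t\downarrow0$. One might still expect the conclusion to survive for very regular operators, and at least for linear ones.

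Our purpose is to show that it does not, and to locate the obstruction. Let $E=L_p(0,1)$, $p'=p/(p-1)$ and $r=\max\{p,p'\}$.

* If $(r-2)b>2a$, then for each large $N$ there are bounded linear monotone $F,K$, depending on $N$, for which an orbit of (1.2) tends to infinity (Theorem 3.4). This is our main result.
* If in addition $p<2$, then one linear $K$ and one multivalued superposition operator $F$, satisfying the hypotheses of Assertion 1.1, have nonconvergent orbits for all large $N$ (Theorem 3.5).
* If $(r-2)b<2a$, no example of either kind exists (Theorem 3.7).

We do not decide the case $(r-2)b=2a$, and the examples use the absence of atoms. We know of no earlier linear counterexample for (1.2)–(1.3).

The mechanism is the following. An explicit step creates a small excess of squared norm, mostly in rapid oscillations of small amplitude. Pulses that are asymmetric in time pass this excess, through the nonlinearity of $J$, to slower and larger oscillations, where it outweighs the regularization. This picture is borrowed from the inverse cascade of turbulence [9]. We prescribe the orbit first and then find the operator, as is done for feedback systems by Seiler and Carrasco [13]. There the linear part is given and the nonlinearity is constructed; here the roles are reversed. The complementary convergence proof uses Mazur's map [10] and Young's estimate for Riemann–Stieltjes sums [16].

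## 2. Preliminaries

Put $\gamma_n=\lambda_n\theta_n\ge1/n$ and $g(t)=|t|^{p-2}t$. In $L_p$ we have $Ju=\|u\|^{2-p}g(u)$, and $J$ is Lipschitz when $p\ge2$ (see [15]). If $p>4$, then $g\in C^3(\mathbb R)$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constants. For a finitely supported real sequence $c$ and a scalar or vector sequence $f$, write $c\cdot f=\sum_nc_nf_n$.

*Remark 2.1.* If $(u_n,v_n)$ satisfies (1.2) for $(E,F,K)$, then $(v_n,-u_n)$ satisfies it for $(E^*,K,-F(-\,\cdot))$, with selections when a map is multivalued. The algorithm is also invariant under linear isometries between spaces.

**Lemma 2.2.** *Let $z_n,h_n$ lie in a Hilbert space $\mathcal H$. Suppose that, for all finitely supported $c$,*
$$\langle c\cdot h,c\cdot z\rangle\ge0,\qquad\|c\cdot h\|\le M\|c\cdot z\|.$$
*Then there is a linear monotone $T:\mathcal H\to\mathcal H$ with $\|T\|\le2M$ and $Tz_n=h_n$ for all $n$.*

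*Proof.* The rule $z_n\mapsto h_n$ defines a bounded operator $S$ on the closed span of the $z_n$. Let $P$ be the orthogonal projection onto this span, and put $T=SP-(SP)^*(I-P)$. Then $\langle Tx,x\rangle=\langle SPx,Px\rangle\ge0$. ∎

For sequences on $\mathbb Z$, let $\Delta$ be the forward difference and $\hat c(\xi)=\sum c_ne^{-\mathrm in\xi}$, $|\xi|\le\pi$. For functions on $\mathbb R$, let $\hat Z(\xi)=\int Z(x)e^{-\mathrm ix\xi}dx$.

The *window* of scale $\ell\ge1$ about $s\in\mathbb Z$ is $[s-C_0\ell,s+C_0\ell]$, where $C_0$ is fixed in Section 3.1. We write $f=\mathcal O_\ell(t)$ if $f$ vanishes outside the window under discussion and $|\Delta^df|\lesssim t\ell^{-d}$ for $d=0,1,2$.

**Lemma 2.3.** (i) *If $f_s=\mathcal O_\ell(1)$ about $s$, uniformly in $s$, then $|\hat f_s(\xi)|\lesssim\ell(1+\ell|\xi|)^{-2}$ and*
$$\sum_s|c\cdot f_s|^2\lesssim\ell^2\int_{-\pi}^{\pi}|\hat c(\xi)|^2(1+\ell|\xi|)^{-4}d\xi .$$

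(ii) *Let $G\in C^3(\mathbb R)$ and $t\le1$. If $|\Delta^df|\lesssim\ell^{-d}$ and $|\Delta^df'|\lesssim t\ell^{-d}$ on an interval for $d\le2$, then $|\Delta^d(G(f+f')-G(f))|\lesssim t\ell^{-d}$ there for $d\le2$.*

*Proof.* The operator $S=I+\ell^2\Delta^*\Delta$ has symbol comparable to $(1+\ell|\xi|)^2$. The sequence $Sf_s$ is bounded and supported within $C_0\ell+1$ of $s$. This gives the bound on $\hat f_s$. The second bound follows from $c\cdot f_s=(S^{-1}c)\cdot Sf_s$, the Cauchy–Schwarz inequality and Parseval's identity. For (ii), write the difference as $f'\int_0^1G'(f+xf')\,dx$ and use $G'\in C^2$. ∎

Splitting a geometric sum at $\ell=1/|\xi|$ gives, for $0<s<t$,
$$\sum_{\ell=2^j\le L}\ell^s(1+\ell|\xi|)^{-t}\le C(s,t)\,(L^{-1}+|\xi|)^{-s}.\tag{2.1}$$

The rest of this section is needed only in Section 3.4.

**Lemma 2.4.** *Let $p\ge2$, and let $u_0,\dots,u_n\in L_p$ have norms at most $R$. Then*
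$$\|u_n-u_0\|^p\le C(p)R^{p-2}\,n\sum_{j<n}\langle u_{j+1}-u_j,Ju_{j+1}-Ju_j\rangle .$$

*Proof.* Let $s=\|u\|\le R$ and $t=\|u'\|\le R$. The numbers $A=st-\langle u',Ju\rangle$ and $B=st-\langle u,Ju'\rangle$ are nonnegative, and
$$
\begin{aligned}
\langle u-u',Ju-Ju'\rangle&=(s-t)^2+A+B,\\
\langle u-u',g(u)-g(u')\rangle&=(s-t)(s^{p-1}-t^{p-1})+s^{p-2}A+t^{p-2}B.
\end{aligned}
$$
So the second pairing is at most $(p-1)R^{p-2}$ times the first. Mazur's map $G(x)=|x|^{p/2-1}x$ satisfies, for real $x,y$,
$$|x-y|^p\lesssim|G(x)-G(y)|^2\lesssim(x-y)(g(x)-g(y)).$$
Now use $\|G(u_n)-G(u_0)\|_2^2\le n\sum_{j<n}\|G(u_{j+1})-G(u_j)\|_2^2$. ∎

Equip $E\times E^*$ with the norm $(\|u\|^2+\|v\|^2)^{1/2}$. Its duality mapping is $\mathbf J=(J,J^{-1})$. Alber's functional [1],
$$\psi(\mathbf x,\mathbf y)=\|\mathbf x\|^2-2\langle\mathbf x,\mathbf{Jy}\rangle+\|\mathbf y\|^2\ge(\|\mathbf x\|-\|\mathbf y\|)^2,$$
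satisfies
$$\psi(\mathbf x,\mathbf y)=\psi(\mathbf x,\mathbf z)+\psi(\mathbf z,\mathbf y)+2\langle\mathbf x-\mathbf z,\mathbf{Jz}-\mathbf{Jy}\rangle.\tag{2.2}$$
In particular $\psi(\mathbf x,\mathbf y)\le2\langle\mathbf x-\mathbf y,\mathbf{Jx}-\mathbf{Jy}\rangle$. For bounded sequences, $\psi(\mathbf x_n,\mathbf y_n)\to0$ implies $\|\mathbf x_n-\mathbf y_n\|\to0$ [8].

If $F,K$ are maximal monotone, so is $\mathcal A(u,v)=(Fu-v,Kv+u)$, being a bounded skew linear perturbation of $F\times K$. Its zeros are the *solution pairs* of (1.1). The next fact is classical (cf. [2]).

**Lemma 2.5.** *Suppose that $\mathcal A$ has a zero, and fix $\mathbf w$. The solutions $\mathbf x_n$ of $0\in\mathcal A\mathbf x_n+\theta_n(\mathbf{Jx}_n-\mathbf{Jw})$ converge strongly to a zero of $\mathcal A$.*

*Proof.* They exist by maximality. Let $\mathbf x^*$ minimize $\psi(\cdot,\mathbf w)$ on $\mathcal A^{-1}0$. Monotonicity and (2.2) give
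$$\psi(\mathbf x^*,\mathbf x_n)+\psi(\mathbf x_n,\mathbf w)\le\psi(\mathbf x^*,\mathbf w).$$
Thus $(\mathbf x_n)$ is bounded, and its weak cluster points are zeros of $\mathcal A$. Weak lower semicontinuity gives $\liminf\psi(\mathbf x_n,\mathbf w)\ge\psi(\mathbf x^*,\mathbf w)$, so $\psi(\mathbf x^*,\mathbf x_n)\to0$. ∎

## 3. Main results

In Sections 3.1 and 3.2 we assume $p>4$ and $(p-2)b>2a$. Fix
$$\frac2{p-2}<\beta<\frac ba,\qquad\delta=\beta-\frac2{p-2},\qquad\sigma=\frac{p-1}{p-2}.$$
Then $0<\delta<\beta<1$, $(\sigma-1)(p-1)=\sigma$ and $2\sigma+1=3+\beta-\delta$.

### 3.1. The building blocks

A *profile* is a nonzero real $Z\in C_c^\infty(\mathbb R)$ with $\int g(Z)=0$. We attach to it the compactly supported functions
$$Y=g(-Z'),\qquad W(x)=\int_{-\infty}^xg(Z).$$

**Lemma 3.1.** *For $0<t<3$ and $\eta>0$ there is a profile such that*
$$\operatorname{Re}\hat Y(\xi)\overline{\hat Z(\xi)}\ge\mathbf 1_{[-1,1]}(\xi)-\eta(1+|\xi|)^{-t}\qquad(\xi\in\mathbb R).$$

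*Proof.* Put $|f|_t=\sup_\xi(1+|\xi|)^t|f(\xi)|$. Choose an even $k_0\ge0$ in $C_c^\infty$ with $\hat k_0\ge\mathbf 1_{[-1,1]}$. A multiple of the convolution square of a narrow even bump will do.

Let $\phi$ be an even cutoff equal to $1$ near $0$. Since $k_0'(0)=0$, the Fourier transform of $(k_0(x)-k_0(0))\phi(x/\epsilon)$ is $O(\epsilon^3(1+\epsilon|\xi|)^{-3})$. Its $|\cdot|_t$ norm is therefore $O(\epsilon^{3-t})$. Subtract this function from $k_0$, and also subtract a small symmetric pair of bumps outside the support of $k_0$. We obtain an even $k_1\in C_c^\infty$ that is constant near $0$ and negative on an interval $I\subset(0,\infty)$, with
$$\int g(k_1)>0,\qquad|\hat k_1-\hat k_0|_t<\eta/2.$$

Let $\chi\ne0$ be smooth, odd and compactly supported in $I\cup(-I)$. For $x<0$, the quantity $g(x+y)+g(x-y)$ is negative and tends to $-\infty$ as $|y|\to\infty$. Hence $\int g(k_1+s_1\chi)<0$ for some $s_1>0$.

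Choose an odd $V\in C_c^\infty(-1,1)$ that descends so steeply through the origin that the even function $G=g(-V')$ has positive integral. For a new small $\epsilon$, put
$$Z=k_1+s\chi+V(\cdot/\epsilon).$$
By the intermediate value theorem, some $s\in[0,s_1]$ makes $Z$ a profile. Since $k_1+s\chi$ is constant on the support of $V(\cdot/\epsilon)$,
$$Y=g(-k_1'-s\chi')+\epsilon^{1-p}G(\cdot/\epsilon).$$
The first term is bounded in $C^3$ and has support in a fixed interval. Also $\hat Z$ is uniformly bounded and $\operatorname{Re}\hat Z=\hat k_1$. Therefore
$$\epsilon^{p-2}\operatorname{Re}\hat Y\overline{\hat Z}=\hat G(\epsilon\xi)\hat k_1(\xi)+O\big(\epsilon^{p-2}(1+|\xi|)^{-3}\big).$$
The right side tends to $\hat G(0)\hat k_1$ in $|\cdot|_t$. Take $\epsilon$ small and multiply $Z$ by $(\epsilon^{p-2}/\hat G(0))^{1/p}$. ∎

We use this *transfer profile* with $t=3-\delta/2$.

We also fix an even *carrier profile* whose Fourier transform has no zero in $[-1,1]$. To get one, take an even bump $\phi\ge0$ supported in $(-1,1)$. The function $\phi-2^{-1/(p-1)}(\phi(\cdot-2)+\phi(\cdot+2))$ is a profile with nonzero integral, and it suffices to compress it. For the carrier profile, $Y$ and $W$ are odd.

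For either profile and a large integer $\ell$, put $Z_\ell(j)=(Z+\epsilon_\ell Z^2)(j/\ell)$, where $\epsilon_\ell=O(1/\ell)$ is chosen so that $\sum_jg(Z_\ell(j))=0$. This is possible because the sum divided by $\ell$ is $O(1/\ell)$ at $\epsilon_\ell=0$, and its derivative in $\epsilon_\ell$ is bounded below near $0$. Define
$$X_\ell=-\ell\Delta Z_\ell,\qquad Y_\ell=g(X_\ell),\qquad W_\ell(j)=\ell^{-1}\sum_{i<j}g(Z_\ell(i)).\tag{3.1}$$
Fix $C_0\ge3$ such that both profiles are supported in $[-C_0+2,C_0-2]$. By Taylor's formula and Lemma 2.3(ii),
$$Z_\ell-Z(\cdot/\ell),\quad X_\ell+Z'(\cdot/\ell),\quad Y_\ell-Y(\cdot/\ell),\quad W_\ell-W(\cdot/\ell)\quad\text{are }\mathcal O_\ell(1/\ell).\tag{3.2}$$

Let $\ell_0\le L$ be powers of two. The family $\mathcal P_L$ consists of the following *patterns*, each with a sequence $Z_\ell$, a scale $\ell$ and a mass $m$:

* the discretized transfer profile at each dyadic scale $\ell\in[\ell_0,L]$, with $m=\ell^{-\beta}$;
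* the discretized carrier profile at each such scale, with $m=(\ell/L)^\delta$;
* the *pump* $Z_1=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$, with $\ell=1$, a constant mass $m_0$, and $X_1,Y_1,W_1$ given by (3.1).

The total mass is bounded independently of $L$. The weight $m\ell^{2\sigma+1}$ equals $\ell^{3-\delta}$ for transfer patterns and $L^{-\delta}\ell^{3+\beta}$ for carriers. Accordingly, put
$$A_L(\xi)=(L^{-1}+|\xi|)^{-3+\delta},\qquad B_L(\xi)=L^{-\delta}(L^{-1}+|\xi|)^{-3-\beta}\le L^\beta A_L(\xi).$$

**Lemma 3.2.** *One can choose $\eta,\ell_0,m_0$ so that, uniformly in $L\ge\ell_0$ and $|\xi|\le\pi$,*
$$\sum_{\mathcal P_L}m\ell^{2\sigma-1}\operatorname{Re}\hat Y_\ell\overline{\hat Z_\ell}\ge\frac{A_L}{16},\qquad\sum_{\mathcal P_L}m\ell^{2\sigma-1}|\hat Z_\ell|^2\gtrsim A_L+B_L.$$

*Proof.* Since $Y,Z\in C_c^3$, Poisson summation, (3.2) and Lemma 2.3(i) give
$$\ell^{-1}\hat Z_\ell(\xi)=\hat Z(\ell\xi)+O\big(\ell^{-1}(1+\ell|\xi|)^{-2}\big),$$
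and the same for $Y$. For carriers, $\operatorname{Re}\hat Y\overline{\hat Z}=0$ and $m/\ell\le\ell_0^{\beta-1}\ell^{-\beta}$. So, by Lemma 3.1 and (2.1), the first sum without the pump is at least
$$\sum_{\ell_0\le\ell\le L}\ell^{3-\delta}\mathbf 1_{\{\ell|\xi|\le1\}}-\big(C\eta+C_\eta\ell_0^{\beta-1}\big)A_L,$$
where $C$ is independent of $\eta$. Choose $\eta<1$, and then $\ell_0$, so that the bracket is at most $1/16$.

Suppose $|\xi|\le1/\ell_0$, and take the largest dyadic $\ell\le\min\{L,1/|\xi|\}$. Then $\ell^{3-\delta}\ge A_L/8$ and $L^{-\delta}\ell^{3+\beta}\ge B_L/16$. For both profiles $|\hat Z|$ is bounded below on $[-1,1]$. Thus, for $\ell_0$ large, both inequalities hold at $\xi$ without the pump.

For the pump,
$$\operatorname{Re}\hat Y_1\overline{\hat Z_1}=(2^{p-1}-2\cos\xi)(1-\cos\xi),\qquad|\hat Z_1|^2=2(1-\cos\xi).$$
These are nonnegative. On $|\xi|>1/\ell_0$ they are bounded below, while $A_L+B_L\le2\ell_0^4$. A large $m_0$ completes the proof. ∎

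### 3.2. Construction of the operator

**Proposition 3.3.** *There is a rectangle $\Omega=(0,\Lambda)\times(0,1)$ such that the following hold in $E=L_p(\Omega)$ for all sufficiently large $N$.*

(I) *There are a bounded linear monotone operator $T$ on $L_2(\Omega)$ and an orbit of (1.2), with $F=T$ and $K=0$, such that $\|u_n\|\to\infty$ and $\|v_n\|\to\infty$.*

(II) *There are such an operator $T$, independent of $N$, and a sequence $(u_n)$, bounded in $L_\infty$ and with no convergent subsequence in $L_p$, such that*
$$Ju_{n+1}=Ju_n-\lambda_nTu_n-\gamma_n(Ju_n-Ju_N)\qquad(n\ge N).\tag{3.3}$$

Here $T$ acts from $E$ to $E^*$ through the inclusions $L_p\subset L_2\subset L_{p'}$.

*Proof.* We treat the two cases together. In Case I a small $\varepsilon\in(0,1]$ will be chosen in Step 4. In Case II put $\varepsilon=1$. We take $N$ large after fixing $\varepsilon$. Implied constants are independent of $\varepsilon$ and $N$.

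**Step 1: We place the patterns in time and in $\Omega$.** For $k\ge0$ let $N_k=2^kN$, and let $L_k^*\ge\ell_0$ be the largest power of two not exceeding $\varepsilon N_k^a$. Put
$$L_k=\min\{2^k\ell_0,L_k^*\}\ \text{ in Case I},\qquad L_k=L_k^*\ \text{ in Case II}.$$
Then $L_k\le L_{k+1}\le2L_k$ and $L_k\to\infty$. Write $L(n)=L_k$ for $N_k\le n<N_{k+1}$, and $L(n)=L_0$ for $n<N$. Set $\tau_n=\gamma_nL(n)$. For $n\ge N/4$,
$$\lambda_NL_0\lesssim\lambda_nL(n)\lesssim\varepsilon,\qquad\tau_nL(n)^\beta\lesssim N^{a\beta-b}.\tag{3.4}$$
The last bound tends to $0$ as $N\to\infty$.

Fix a smooth nonincreasing $\phi$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. The functions
$$\alpha_0(s)=\phi(s/N),\qquad\alpha_k(s)=\phi(s/N_k)-\phi(s/N_{k-1})\quad(k\ge1)$$
form a partition of unity, and at most two of them are nonzero at any point.

A *pulse* $e$ consists of an index $k$, a pattern in $\mathcal P_{L_k}$, and an integer $s\ge N/4$ with $\alpha_k(s)>0$. Its window is the window of scale $\ell$ about $s$. It is *initial* if this window contains $N$. We assign to $e$ a set $S_e\subset(0,\Lambda)$ of measure
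$$|S_e|=\alpha_k(s)^2m/\ell .$$
The total measure for pulses whose windows contain a given point is bounded by a constant. Call this constant $\Lambda/2$.

Give the initial pulses disjoint subsets of $(0,\Lambda/2)$. Place the other sets in $(\Lambda/2,\Lambda)$ so that pulses with intersecting windows get disjoint sets. This can be done in the order of the left endpoints: every earlier window meeting the current one contains its left endpoint.

Finally put $f_e=\mathbf 1_{S_e}\otimes\omega_e$, where the $\omega_e$ are distinct Rademacher functions on $(0,1)$. The $f_e$ are orthogonal, $\|f_e\|_2^2=|S_e|$, and $g(f_e)=f_e$. Let $\mathcal H$ be their closed span in $L_2(\Omega)$. A superscript $s$ will denote translation, as in $Z^s_\ell(n)=Z_\ell(n-s)$.

**Step 2: We define the orbit.** Put
$$P_n=\prod_{2\le j<n}(1-\gamma_j)^{-1},\qquad\Pi_n=(\lambda_nP_{n+1})^{1/(p-1)},$$
$$(Df)_n=\frac{f_{n+1}-(1-\gamma_n)f_n}{\lambda_n}=\frac{P_{n+1}f_{n+1}-P_nf_n}{\lambda_nP_{n+1}}.$$
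For $n\ge N/2$ define
$$x_n=\sum_e\ell^\sigma\frac{\Pi_s}{\Pi_n}Z_\ell^s(n)f_e,\qquad z_n=R_nx_n,$$
$$u_n=-D(z-z_N)_n=-(Dz)_n+\theta_nz_N,$$
where $R_n=\|x_n\|_p^{p-2}$ in Case I and $R_n=\lambda_n^\sigma$ in Case II.

In Case II put $h_n=Ju_n$. In Case I put
$$v_n=Jz_n=g(x_n),\qquad w_n=\sum_e\ell^{\sigma+p}\frac{\Pi_s^{p-1}}{P_n}W_\ell^s(n)f_e,$$
$$\tilde w_n=w_n-\frac{P_N}{P_n}w_N,\qquad h_n=Ju_n-\tilde w_n.$$
Disjointness, (3.1) and the identity $\sigma(p-1)=\sigma+p-1$ give $D\tilde w=Dw=v$. Also $\tilde w_N=0$. In both cases $z_n,h_n\in\mathcal H$.

Suppose that a linear $T$ satisfies
$$Tz_n=h_n\qquad(n\ge N).\tag{3.5}$$
Subtract the equation for $n=N$ and apply $-D$. In Case II this gives (3.3). In Case I it gives $Tu=v-D(Ju-Ju_N)$, which is the first line of (1.2). The second line, with $K=0$, is the definition of $u_n$. So our task is to verify the hypotheses of Lemma 2.2.

**Step 3: We compare the orbit with the patterns.** Call a positive sequence $\nu_n$ *slow* if
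$$|\Delta^d\log\nu_n|\lesssim\tau_nL(n)^{-d}\qquad(d=1,2).$$
Products and powers of slow sequences are slow. On the window of a pulse, the differences of $\nu_n/\nu_s-1$ of orders $d\le2$ are $O(\tau_s\ell^{-d})$. Since $\gamma_n\ge1/n$, the bounds $|\Delta^d\log\nu_n|\lesssim n^{-d}$ imply slowness.

For each fixed $d\ge0$, the $d$-th difference of $\log(\Pi_{n+1}/\Pi_n)$ is $O(\gamma_nn^{-d})$. Thus $\Pi_n$ is slow. Moreover, for fixed $j$ with $|j|\lesssim L(n)$, the ratio $\Pi_{n-j}/\Pi_n$ is $1+O(\tau_n)$, and its $d$-th difference in $n$ is $O(n^{-d})$. Now
$$\|x_n\|_p^p=\sum_k\sum_{\mathcal P_{L_k}}m\ell^{\sigma p-1}\sum_j\alpha_k(n-j)^2\Big(\frac{\Pi_{n-j}}{\Pi_n}\Big)^p|Z_\ell(j)|^p.$$
Bounded total mass gives the upper bound $\lesssim L(n)^{\sigma p}$. The carrier of scale $L_k$, for a $k$ with $\alpha_k(n)\ge1/2$, gives the matching lower bound. Taking differences at fixed $j$, we obtain in both cases
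$$\|x_n\|_p\asymp L(n)^\sigma,\qquad|\Delta^d\log R_n|\lesssim n^{-d}\quad(1\le d\le3),\qquad\|z_n\|_p\gtrsim\|z_N\|_p.\tag{3.6}$$

Direct substitution gives
$$u_n=\frac{R_n}{\lambda_n}\sum_e\ell^{\sigma-1}(X_n^e+\vartheta_n^e)f_e,\tag{3.7}$$
where
$$X_n^e=(1-\gamma_n)\frac{\Pi_s}{\Pi_n}\big[X_\ell^s(n)+\ell\kappa_nZ_\ell^s(n+1)\big],\qquad\kappa_n=1-\frac{R_{n+1}\Pi_n}{(1-\gamma_n)R_n\Pi_{n+1}},$$
$$\vartheta_n^e=\ell\gamma_n\frac{R_N}{R_n}\frac{\Pi_s}{\Pi_N}Z_\ell^s(N).$$
By (3.6), $|\Delta^d\kappa_n|\lesssim\gamma_nn^{-d}$ for $d\le2$. Hence $X^e=X_\ell^s+\mathcal O_\ell(\tau_s)$ for every pulse whose window meets $[N,\infty)$. The sequence $\vartheta^e$ vanishes unless $e$ is initial. In that case its $d$-th differences near the window are $O(\gamma_N\ell^{1-d})$, $d\le2$.

We claim that
$$U_n:=\Big(\frac{\lambda_n\|u_n\|_p}{R_n}\Big)^p=\sum_e|S_e|\,\ell^{p/(p-2)}|X_n^e+\vartheta_n^e|^p$$
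is slow and comparable to $L(n)^{p/(p-2)}$. Split it into three parts.

* The sum with $|X_n^e|^p$ is treated exactly like $\|x_n\|_p^p$. It is comparable to $L(n)^{p/(p-2)}$, and its $d$-th differences are $O(n^{-d}L(n)^{p/(p-2)})$ for $d\le2$.
* The sum with $|\vartheta_n^e|^p$ equals $(\gamma_n\|z_N\|_p/R_n)^p$. It is slow, and by (3.6) it is $O(\tau_n^pL(n)^{p/(p-2)})$.
* For an initial pulse, $|X^e+\vartheta^e|^p-|X^e|^p-|\vartheta^e|^p=\mathcal O_\ell(\gamma_N\ell)$ by Lemma 2.3(ii). For $d\le2$, the $d$-th differences of the sum of these terms are bounded by a multiple of
$$\gamma_N\sum_{\mathcal P_{L_0}}m\,\ell^{p/(p-2)+1-d}\lesssim\tau_NL_0^{p/(p-2)-d},$$
because the exponent of $\ell$ is positive. This part vanishes for $|n-N|>2C_0L_0$.

The claim follows. Therefore $\mu_n:=\lambda_n^{-1}U_n^{(2-p)/p}$ is slow, and by (3.4),
$$\mu_n\asymp\frac1{\lambda_nL(n)},\qquad1\lesssim\mu_n\lesssim\mu_N,\qquad\|u_n\|_p\asymp\mu_n\|z_n\|_p.\tag{3.8}$$

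By (3.7), $Ju_n=R_n\mu_n\sum_e\ell^\sigma g(X_n^e+\vartheta_n^e)f_e$. Lemma 2.3(ii) gives
$$g(X^e+\vartheta^e)-g(\vartheta^e)=Y_\ell^s+\mathcal O_\ell(\tau_s).$$
Put $t_n=0$ in Case II, and $t_n=\lambda_n/((1-\gamma_n)R_n\mu_n)$ in Case I. In Case I, $t_n$ is slow and $R_n\asymp L(n)^{p-1}$, so
$$0\le t_s\ell^p\lesssim(\lambda_sL(s))^2\lesssim\varepsilon^2.\tag{3.9}$$
For $n\ge N$ we have thus obtained $h_n=h_n^\circ+\rho_n$, with
$$
\begin{aligned}
z_n&=R_n\sum_e\ell^\sigma\big[Z_\ell^s+\mathcal O_\ell(\tau_s)\big](n)\,f_e,\\
h_n^\circ&=R_n\mu_n\sum_e\ell^\sigma\big[Y_\ell^s-t_s\ell^pW_\ell^s+\mathcal O_\ell(\tau_s)\big](n)\,f_e.
\end{aligned}\tag{3.10}
$$
The remainder $\rho_n$ equals
$$R_n\mu_n\sum_e\ell^\sigma g(\vartheta_n^e)f_e=\|u_n\|_p^{2-p}g(\theta_nz_N),\tag{3.11}$$
with the additional term $(P_N/P_n)w_N$ in Case I. It lies in the span $\mathcal H_0$ of the $f_e$ with $e$ initial.

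**Step 4: We estimate the quadratic forms.** This step is a discrete form of Gårding's localization argument. Let $c$ be finitely supported in $[N,\infty)$. For $\Phi=A$ or $\Phi=A+B$ put
$$\|c\|_\Phi^2=\sum_k\int_{-\pi}^\pi|\widehat{\alpha_kc}|^2\,\Phi_{L_k}\,d\xi\ \gtrsim\ \sum_nc_n^2.$$
Write $\sum^*$ for $\sum_k\sum_{\mathcal P_{L_k}}m\ell^{2\sigma-1}\sum_s$, where $s$ runs over the integers whose window of scale $\ell$ meets $[N,\infty)\cap\operatorname{supp}\alpha_k$. This includes every pulse that contributes to (3.10).

On each such window, $c=\sum_{|k'-k|\le2}\alpha_{k'}c$, and $L_{k'}\asymp L_k$ for these $k'$. So Lemma 2.3(i), (2.1) and (3.4) give, for any two families $f,f'=\mathcal O_\ell(1)$,
$$
\begin{aligned}
{\sum}^*|c\cdot f||c\cdot f'|&\lesssim\|c\|_{A+B}^2,\\
{\sum}^*\tau_s|c\cdot f||c\cdot f'|&\lesssim N^{a\beta-b}\|c\|_A^2,\\
{\sum}^*\iota\,|c\cdot f||c\cdot f'|&\lesssim\|c\|_A^2.
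\end{aligned}\tag{3.12}
$$
Here $\iota=1/\ell$ for carriers and $\iota=1$ for the other patterns. The second line uses $B_L\le L^\beta A_L$. The third uses $m/\ell\le\ell^{-\beta}$ for carriers.

Set $\tilde c_n=R_n\mu_n^{1/2}c_n$. Orthogonality, (3.10) and slowness of $\mu_n$ give
$$\langle c\cdot h^\circ,c\cdot z\rangle={\sum}^*\alpha_k(s)^2\big(\tilde c\cdot[Y_\ell^s-t_s\ell^pW_\ell^s+\mathcal O_\ell(\tau_s)]\big)\big(\tilde c\cdot[Z_\ell^s+\mathcal O_\ell(\tau_s)]\big).$$
All terms containing $\mathcal O_\ell(\tau_s)$ are covered by the second line of (3.12).

In the terms with $Y_\ell$ and $Z_\ell$, replace $\alpha_k(s)\tilde c$ by the sequence $\alpha_k\tilde c$. Since $(\alpha_k(s)-\alpha_k)f=\mathcal O_\ell(\tau_s)$ whenever $f=\mathcal O_\ell(1)$, the same line covers the error. The sums over $s$ may now be extended to $\mathbb Z$. By Parseval's identity and Lemma 3.2, the result is at least $\|\tilde c\|_A^2/(32\pi)$.

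The terms with $W_\ell$ from transfer patterns and the pump total $O(\varepsilon^2\|\tilde c\|_A^2)$, by (3.9) and the third line of (3.12).

For carriers, first replace $W_\ell,Z_\ell$ by $W(\cdot/\ell),Z(\cdot/\ell)$. By (3.2) and that third line, this costs $O(\varepsilon^2\|\tilde c\|_A^2)$. Next move the factor $\alpha_k(s)(t_s\ell^p)^{1/2}$ inside each pairing, as above. This costs $O(N^{a\beta-b}\|\tilde c\|_A^2)$. The remaining sum over $s$ is zero by Parseval's identity, because $W$ is odd and $Z$ is even.

Choosing $\varepsilon$ small in Case I, and then $N$ large, we conclude that
$$\langle c\cdot h^\circ,c\cdot z\rangle\gtrsim\|\tilde c\|_A^2.\tag{3.13}$$
Apply the same localization to $\|c\cdot z\|_2^2$, with $Rc=(R_nc_n)$ in place of $\tilde c$, and use the second inequality of Lemma 3.2. Estimate $\|c\cdot h^\circ\|_2^2$ by the first line of (3.12). This gives
$$\|c\cdot z\|_2^2\gtrsim\|Rc\|_{A+B}^2,\qquad\|c\cdot h^\circ\|_2^2\lesssim\mu_N^2\|Rc\|_{A+B}^2.\tag{3.14}$$

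**Step 5: We absorb the remainder.** Put
$$\Theta=\frac{L_0^\beta}{\mu_N}\sum_{n\ge N}\frac{\|\rho_n\|_2^2}{R_n^2\mu_n}.$$
Initial pulses have $k=0$ and $\mu_s\asymp\mu_N$. So, as in (3.12), the projection of $c\cdot z$ onto $\mathcal H_0$ has squared norm $O(\mu_N^{-1}L_0^\beta\|\tilde c\|_A^2)$. The Cauchy–Schwarz inequality now gives
$$|\langle c\cdot\rho,c\cdot z\rangle|\lesssim\Theta^{1/2}\|\tilde c\|_A^2,\qquad\|c\cdot\rho\|_2^2\lesssim\Theta\mu_N^2\|Rc\|_A^2.\tag{3.15}$$
We check that $\Theta\to0$ as $N\to\infty$.

In Case I, $L_0=\ell_0$ and $R_n\gtrsim R_N\asymp1$. The term (3.11) has norm $O(R_n\mu_n\gamma_n^{p-1})$, and $\|w_N\|_2\lesssim\lambda_N$. Since $P_N/P_n\le e^{-(n-N)\gamma_n}$, we have $\sum_{n\ge N}(P_N/P_n)^2\lesssim1/\gamma_N$. Hence
$$\Theta\lesssim\sum_{n\ge N}\gamma_n^{2p-2}+\lambda_N^2/\gamma_N\longrightarrow0.$$

In Case II, $\mu_n\asymp\|u_n\|_p\asymp1$ and $\|z_N\|_\infty\lesssim1$, so $\|\rho_n\|_2\lesssim\theta_n^{p-1}$. The hypothesis $(p-2)b>2a$ gives $2a\sigma<2a+b$ and $(2p-2)b>4a+2b$. Since $a\beta<b$,
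$$\Theta\lesssim N^{a\beta}\sum_{n\ge N}n^{2a\sigma-(2p-2)b}\lesssim N^{1-2a}\longrightarrow0.$$

**Step 6: Conclusion.** For large $N$, estimates (3.13)–(3.15) verify the hypotheses of Lemma 2.2 with $M\lesssim\mu_N$. We obtain $T$ on $\mathcal H$ satisfying (3.5), and extend it by zero on $\mathcal H^\perp$.

In Case I, (3.6) and (3.8) give
$$\|u_n\|_p\gtrsim\|v_n\|_{p'}=\|z_n\|_p\asymp L(n)^{\sigma(p-1)}\to\infty.$$

In Case II, $\|u_n\|_p\asymp1$, and $\|u_n\|_\infty\lesssim1$ by (3.7). Also $u_n\in\mathcal H$ and $\langle u_n,f_e\rangle\to0$ for every $e$. A subsequential limit in $L_p$ would therefore be zero, which is impossible.

Finally, in Case II both $\Lambda$ and the bound for $\|T\|$ are independent of $N$. Use disjoint families of Rademacher functions for different $N$. The spaces $\mathcal H$ are then mutually orthogonal, and the direct sum of the operators serves for all large $N$. ∎

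### 3.3. Divergence in $L_p$, $p<4/3$ or $p>4$

From now on $E=L_p(0,1)$ with $1<p<\infty$, and $r=\max\{p,p'\}$. Since $b<a$, the inequality $(r-2)b>2a$ forces $r>4$.

**Theorem 3.4.** *Assume (1.3) and $(r-2)b>2a$. For every sufficiently large $N$ there are bounded linear monotone operators $F:E\to E^*$ and $K:E^*\to E$, whose only solution pair is $(0,0)$, and a starting point for which (1.2) satisfies $\|u_n\|\to\infty$ and $\|v_n\|\to\infty$. One can take $K=0$ if $p>4$, and $F=0$ if $p<4/3$.*

*Proof.* Up to a constant factor in the measure, $\Omega$ is isomorphic to $(0,1)$. Apply Proposition 3.3(I) with exponent $r$, and then Remark 2.1. Since one of the two operators is zero, the solution pair is unique. ∎

In Theorem 3.4 the operators depend on $N$, and $F$ is not surjective. Both restrictions disappear when $F$ is allowed to be multivalued. Let $\operatorname{Sign}$ be the subdifferential of the absolute value, so that $\operatorname{Sign}0=[-1,1]$.

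**Theorem 3.5.** *Assume (1.3), $1<p<4/3$ and $(p'-2)b>2a$. Let*
$$Fu=\{v\in L_{p'}:\ v(x)\in g(u(x))+\operatorname{Sign}u(x)\ \text{a.e.}\}.$$
*There is a bounded linear monotone $K:E^*\to E$ with the following property. For every sufficiently large $N$, there are a starting point $(0,v_N)$ with $\|v_N\|_\infty\le1$ and selections $q_n\in Fu_n$ such that the sequence $(v_n)$ in (1.2) has no strongly convergent subsequence.*

*Proof.* Apply Proposition 3.3(II) with exponent $p'$ and transfer it to $(0,1)$. Call the operator $K$ and the sequence $(v_n)$. Equation (3.3) is homogeneous, so we may assume $\|v_n\|_\infty\le1$ for all $n$. Then $v_n\in F0$. With $u_n=0$ and $q_n=v_n$, the first line of (1.2) holds trivially and the second is (3.3). ∎

*Remark 3.6.* This $F$ is the subdifferential of $\|u\|_p^p/p+\|u\|_1$. It is bounded, maximal monotone and surjective, and $0$ solves (1.1). Moreover $\sup_{n\ge N}\lambda_n/\theta_n=N^{b-a}\to0$. So Assertion 1.1 fails for every $\gamma_0$ that depends only on $E,F,K$ and a bound for the starting point. The constant chosen in the proof of [14, Theorem 3.9] is of this kind.

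### 3.4. Convergence below the threshold

It remains to show that the threshold in Theorems 3.4 and 3.5 cannot be lowered.

**Theorem 3.7.** *Assume (1.3) and $(r-2)b<2a$. Let $F,K$ be everywhere defined, bounded and maximal monotone, and let (1.1) be solvable. Suppose that $F$ (if $p\ge2$) or $K$ (if $p<2$) is single-valued and Lipschitz on bounded sets. Then for each bounded set of starting points there is $N_1$ such that (1.2) converges strongly to a solution pair whenever $N\ge N_1$.*

*If both maps are Lipschitz on the whole space, this holds for every $N\ge2$ and every starting point.*

*Proof.* By Remark 2.1 we may assume $p\ge2$, allowing $K$ to be multivalued. Fix $\nu$ with $b/a<\nu<1$ and $(p-2)\nu<2$. Put $\mathbf w_n=(u_n,v_n)$ and
$$\mathcal E_n=\langle\mathbf w_{n+1}-\mathbf w_n,\mathbf{Jw}_{n+1}-\mathbf{Jw}_n\rangle\ge0.$$
Let $\mathbf a_n\in\mathcal A\mathbf w_n$ be the value used in (1.2). By (2.2), for every $\mathbf x$,
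$$\psi(\mathbf x,\mathbf w_{n+1})\le\psi(\mathbf x,\mathbf w_n)-2\lambda_n\langle\mathbf w_n-\mathbf x,\mathbf a_n+\theta_n(\mathbf{Jw}_n-\mathbf{Jw}_N)\rangle+2\mathcal E_n.\tag{3.16}$$

**Step 1: We bound the accumulated error.** Suppose that $N\le m\le n$ and that $\mathbf w_N,\mathbf w_m,\dots,\mathbf w_{n+1}$ have norms at most $4R$. We claim that
$$\sum_{j=m}^n\mathcal E_j\prod_{i=j+1}^n(1-\gamma_i)\lesssim m^{b-a\nu}.\tag{3.17}$$
The constant depends only on $p,a,b,\nu,R$ and on bounds, in the balls of radius $4R$, for $F$, $K$ and the Lipschitz constant of $F$.

Divide the indices into consecutive blocks $[k,k+2^H)$, where $k^a/2<2^H\le k^a$. We first show that $\sum\mathcal E_j\lesssim k^{-a\nu}$ on each block. Since $J$ is Lipschitz, $\|v_{j+1}-v_j\|\lesssim\lambda_j$. So the second component contributes $O(2^H\lambda_k^2)=O(k^{-a})$.

The first component of $\mathcal E_j$ is
$$d_j=\langle u_{j+1}-u_j,Ju_{j+1}-Ju_j\rangle=-\lambda_j\langle u_{j+1}-u_j,Fu_j+y_j\rangle,$$
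where $y_j=\theta_j(Ju_j-Ju_N)-v_j$ has increments $O(\lambda_j)$. If the last block is incomplete, extend $u_j$ and $y_j$ by their last values. Let $S$ be the sum of the $d_j$ over the block, and put $Q=2^HS$. Summation by parts in the term with $y_j$ gives
$$Q\le\sum_j\frac{d_j}{\lambda_j}\lesssim1+\Big|\sum_j\langle u_{j+1}-u_j,Fu_j\rangle\Big|.$$

Following Young [16], write the last sum as
$$\langle u_{k+2^H}-u_k,Fu_k\rangle+\sum_I\langle u_{i_2}-u_{i_1},Fu_{i_1}-Fu_{i_0}\rangle,$$
where $I=[i_0,i_2)$ runs over the dyadic subintervals of the block of length at least $2$, and $i_1$ is the midpoint of $I$. By Lemma 2.4, an interval of length $2^h$ contributes $O\big((2^h\sum_{j\in I}d_j)^{2/p}\big)$. Hölder's inequality over the $2^{H-h}$ intervals of each length gives
$$Q\lesssim1+Q^{2/p}\,\Sigma,\qquad\Sigma=\sum_{i=0}^{H-1}2^{i(1-4/p)}.$$
We have $\Sigma\le H$ if $p\le4$, and $\Sigma\lesssim2^{H(1-4/p)}$ if $p>4$. Thus, for $p>2$,
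$$Q\lesssim1+\Sigma^{p/(p-2)}\lesssim2^{H(1-\nu)},$$
and so $S\lesssim k^{-a\nu}$. For $p=2$ this follows directly from $d_j\lesssim\lambda_j^2$.

On a complete block, $\sum\gamma_j\asymp k^{-b}$, and the products in (3.17) vary by a bounded factor. Since $\sum_{j=m}^n\gamma_j\prod_{i=j+1}^n(1-\gamma_i)\le1$, the complete blocks contribute $O(m^{b-a\nu})$. The last block contributes $O(m^{-a\nu})$. This proves (3.17).

**Step 2: The iterates are bounded.** Let $\mathbf w^*$ be a solution pair and put $\psi_n=\psi(\mathbf w^*,\mathbf w_n)$. By (3.16), (2.2) and monotonicity,
$$\psi_{n+1}\le(1-\gamma_n)\psi_n+\gamma_n\psi_N+2\mathcal E_n.$$
Suppose that $\|\mathbf w^*\|^2,\psi_N,\psi_m\le R^2$, where $m\ge\max\{N,N_1\}$ and $N_1$ is large in terms of the data listed in Step 1. If $\psi_j\le4R^2$ for $m\le j\le n$, then $\|\mathbf w_j\|\le3R$ for these $j$, and (1.2) gives $\|\mathbf w_{n+1}\|\le4R$. By (3.17),
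$$\psi_{n+1}\le R^2+O(m^{b-a\nu})\le4R^2.$$
Induction gives boundedness. For the first assertion of the theorem, take $m=N$.

For globally Lipschitz maps, $\mathbf w_n/t$ is an orbit for the maps $F(t\,\cdot)/t$ and $K(t\,\cdot)/t$. Their bounds and Lipschitz constants on a fixed ball are uniform in $t\ge1$. So, with $R=1$, the number $N_1$ is independent of $t$. Take $m=\max\{N,N_1\}$, and then take $t$ large enough for the three initial bounds to hold.

**Step 3: The iterates converge.** Let $\mathbf x_m$ be given by Lemma 2.5 with $\mathbf w=\mathbf w_N$. For $j\ge m$, (3.16) and monotonicity give
$$\psi(\mathbf x_m,\mathbf w_{j+1})\le(1-\gamma_j)\psi(\mathbf x_m,\mathbf w_j)+C\gamma_j(\theta_m/\theta_j-1)+2\mathcal E_j.$$
Therefore, by (3.17),
$$\psi(\mathbf x_m,\mathbf w_n)\lesssim e^{-(n-m)\gamma_n}+(\theta_m/\theta_n-1)+m^{b-a\nu}.$$
Take $m=\lceil n-n^{(1+a+b)/2}\rceil$. All three terms tend to zero as $n\to\infty$. Hence $\|\mathbf w_n-\mathbf x_m\|\to0$, and Lemma 2.5 finishes the proof. ∎

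**Corollary 3.8.** *For $E=L_p(0,1)$, $1<p<\infty$, the following are equivalent.*

1. $4/3\le p\le4$.
2. *For all parameters (1.3) and all Lipschitz monotone $F,K$ for which (1.1) is solvable, every orbit of (1.2) converges strongly to a solution pair.*
3. *For all parameters (1.3) and all bounded linear monotone $F,K$, every orbit of (1.2) is bounded.*

*Proof.* If $r\le4$, then $(r-2)b<2a$, so Theorem 3.7 shows that 1 implies 2. Linear equations have the solution $0$, so 2 implies 3. If $r>4$, admissible $a,b$ close to $1/2$ satisfy $(r-2)b>2a$, and Theorem 3.4 contradicts 3. ∎
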